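# On Stagewise Independent Wasserstein Models for Dependent Uncertainty: Out-of-Sample Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust multistage convex optimization (DR-MCO) models with Wasserstein ambiguity sets treat the stages as independent, yet they are applied to dependent data. We ask when the optimal value of such a model still bounds the out-of-sample cost of some implementable policy. For costs that are jointly convex in the decisions and the uncertainty, we characterize this guarantee through causal couplings. For log-autoregressive inflows, a radius proportional to the autocorrelation suffices, although the usual dynamic programming policy can fail at every positive radius below the mean inflow. For arbitrary sub-Gaussian processes with $T$ stages, inflating the noise of the model by a factor $O(\ln T)$ suffices, and one policy works for all of them. No constant factor suffices: the inflation must be at least $(\ln\ln T)^{1/4-o(1)}$. In particular, the sub-Gaussian convex-order comparison theorem has no causal version with a universal constant.

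## 1 Introduction

In multistage convex optimization, decisions alternate with observations of a stochastic process. Large instances are usually solved by dual dynamic programming, which relies on independence between stages. Dependence can be represented by enlarging the state or by a Markov chain approximation [10, 14]. Both approaches need a specific model of the process and increase the computational cost.

Zhang and Sun [23] study DR-MCO with one Wasserstein ball per stage. When the true stages are independent, they prove that the in-sample value bounds the out-of-sample cost with high probability. Their hydro-thermal experiment then applies the same model to log-autoregressive inflows, to which this guarantee does not apply, and finds that ambiguity helps. This leads to our question: *how much dependence can a stagewise independent Wasserstein model absorb while its value remains a valid bound?*

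Existing results for dependent uncertainty compare conditional distributions through the nested distance [6, 18], or estimate a Markov kernel [17]. If $\xi_t$ is largely predictable from the past, its conditional distribution is far from every fixed center, and a stage-by-stage comparison requires a radius as large as the noise itself. Under joint convexity, one may instead compare processes in the convex order. Kuhn [12] used this idea, together with a compatibility condition on the filtrations, to bound discretization errors.

The static convex order is now well understood. Building on Liu [13], van Handel [21] proved that every centered 1-sub-Gaussian vector $X$ can be written as $X=c\,\mathbb E[G\mid X]$, with $G$ standard Gaussian and $c$ universal. Further proofs appear in [19, 24]. This settles our question for sub-Gaussian uncertainty in two stages. With more stages the coupling may anticipate the future, so it need not produce a policy. Coordinatewise comparison is known under conditional sub-Gaussian assumptions [3], which exclude predictable increments. To our knowledge, causal comparison for general sub-Gaussian processes has not been studied.

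Our contributions are the following.

1. We give a sufficient condition for the out-of-sample guarantee in terms of causal couplings. On unrestricted supports it is also necessary, up to an arbitrarily small slack.
2. For the inflow model of [23], we show that the guarantee can fail for the dynamic programming policy under arbitrarily weak dependence. An averaged policy restores it at a small radius that does not grow with the horizon.
3. Our main results concern arbitrary dependence. For scalar stages, let $K^*(T,\rho)$ be the infimum of all $K$ such that balls of radius $\rho$ around $\mathcal N(0,K^2)$ give a valid bound for every centered 1-sub-Gaussian process and every jointly convex problem with costs Lipschitz in the uncertainty. For $0<\rho\le 1/2$ and large $T$, we prove
$$
c\left(\frac{\ln\ln T}{\ln\ln\ln T}\right)^{1/4}\le K^*(T,\rho)\le 4\left\lceil\ln\frac{2\sqrt T}{\rho}\right\rceil, \tag{1}
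$$
where $c>0$ is universal.

Section 2 sets up the model and the characterization. Sections 3 and 4 treat autoregressive and sub-Gaussian uncertainty, respectively, and Section 5 concludes.

## 2 Model and Its Properties

### 2.1 Model Formulation

The initial data $x_0,\xi_1$ are fixed. The process $\xi=(\xi_2,\dots,\xi_T)$ is integrable and may be arbitrarily dependent. Its component $\xi_t$ has distribution $\nu_t$ on a closed convex set $\Xi_t\subseteq\mathbb R^{\delta_t}$. We write $\xi_{[t]}=(\xi_2,\dots,\xi_t)$ and $N=\sum_{t\ge2}\delta_t$. The Euclidean norm is $|\cdot|$, and $W$ is the associated Wasserstein distance of order 1.

**Assumption 1.** Each state space $\mathcal X_t$ is compact and convex. Each cost $f_t(x_{t-1},x_t;\xi_t)\in[0,+\infty]$ is lower semicontinuous (lsc) and jointly convex in all three arguments.

This covers linear programs with right-hand-side uncertainty, including the demand and inflow problems of [23]. Some results also use the next assumption.

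**Assumption 2.** For $t\ge2$, we have $\Xi_t=\mathbb R^{\delta_t}$ and $f_t(x,x';z)\le f_t(x,x';z')+l_t|z-z'|$ for all arguments, where $l_t<\infty$ is the least such constant.

Fix radii $\rho_t\ge0$ and centers $\hat\nu_t$ with finite first moments, which may be empirical or fitted. Let $\mathcal P_t$ consist of the distributions $p$ on $\Xi_t$ with $W(p,\hat\nu_t)\le\rho_t$. Starting from $\mathcal Q_T=0$, define
$$
Q_t(x;z)=\min_{x'\in\mathcal X_t}\{f_t(x,x';z)+\mathcal Q_t(x')\},\qquad
\mathcal Q_{t-1}(x)=\sup_{p\in\mathcal P_t}\int Q_t(x;z)\,dp(z). \tag{2}
$$
The in-sample value is $v^{\rm DR}=Q_1(x_0;\xi_1)$.

A *policy* $\pi$ consists of Borel maps $\pi_t(\xi_{[t]})\in\mathcal X_t$. With $F=\sum_t f_t$, its out-of-sample cost is $v^{\rm Eval}(\pi)=\mathbb E F(\pi(\xi);\xi)$, and the true optimal value is $v^*=\inf_\pi v^{\rm Eval}(\pi)$. A *greedy policy* uses the minimizers in (2).

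For a product measure $\mu=\mu_2\otimes\dots\otimes\mu_T$, let $Q^\mu_t$, $\mathcal Q_t^\mu$ and $v(\mu)$ be given by (2) with $\mathcal P_t=\{\mu_t\}$. The value functions are lsc by compactness and Fatou's lemma. Hence a Borel policy attains $v(\mu)$ under $\mu$ [2, Proposition 7.33].

### 2.2 Out-of-Sample Performance Guarantee

**Definition 1.** A *causal transform* of $\xi$ is an integrable process $\eta_t=\psi_t(\xi_{[t]},U)\in\Xi_t$, where the maps $\psi_t$ are Borel and $U$ is independent of $\xi$. Its *residuals* are $\varepsilon_t=\mathbb E|\xi_t-\bar\eta_t|$, where $\bar\eta=\mathbb E[\eta\mid\xi]$. It is a *whitening* if $\eta_2,\dots,\eta_T$ are independent.

Given a whitening with distribution $\mu$, take a policy $\pi$ attaining $v(\mu)$. The *averaged policy* is $\bar\pi(\xi)=\mathbb E[\pi(\eta)\mid\xi]$. Its stage-$t$ decision is an integral over $U$ alone, so it depends only on $\xi_{[t]}$.

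The next result combines the averaging argument of [12, 18] with the observation that a Wasserstein adversary can realize the Lipschitz constant of a convex cost [15, Theorem 6.3].

**Theorem 1.** *Suppose Assumption 1 holds and $\xi$ has a whitening with marginals $\mu_t$ and residuals $\varepsilon_t$ such that*
$$\rho_t\ge W(\hat\nu_t,\mu_t)+\varepsilon_t,\qquad t=2,\dots,T.$$
*If all residuals vanish, or if Assumption 2 holds, then $v^{\rm Eval}(\bar\pi)\le v^{\rm DR}$.*

*Proof.* We may assume $v^{\rm DR}<\infty$. Jensen's inequality gives
$$\mathbb EF(\bar\pi(\xi);\bar\eta)\le\mathbb EF(\pi(\eta);\eta)=v(\mu).$$
Since $\mu_t\in\mathcal P_t$, we have $v(\mu)\le v^{\rm DR}$. This settles the case of zero residuals.

Under Assumption 2, we obtain $v^{\rm Eval}(\bar\pi)\le v(\mu)+\sum_t l_t\varepsilon_t$. By backward induction in (2), it suffices to prove
$$
\sup_{p\in\mathcal P_t}\int Q^\mu_t(x;z)\,dp(z)\ge\mathcal Q^\mu_{t-1}(x)+l_t\varepsilon_t. \tag{3}
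$$
Extend $f_t$ by $+\infty$ outside the state spaces and let $f_t^\infty$ be its recession function. By [20, Section 8], we have $l_t=\sup_{|u|=1}f_t^\infty(0,0;u)$, and $\liminf_{s\to\infty} f_t(w_s)/s\ge f_t^\infty(w)$ whenever $w_s/s\to w$. As the state spaces are bounded and $\mathcal Q_t^\mu\ge0$,
$$\liminf_{s\to\infty}Q^\mu_t(x;z+su)/s\ge f_t^\infty(0,0;u).$$
For a unit vector $u$, mix $\mu_t$ with its translate by $su$, giving the translate weight $\varepsilon_t/s$. This mixture belongs to $\mathcal P_t$. Letting $s\to\infty$, applying Fatou's lemma and maximizing over $u$ proves (3). ∎

The converse is a causal analogue of the duality for barycentric transport costs [7]. We prove it in Appendix A.

**Theorem 2.** *Let $\Xi_t=\mathbb R^{\delta_t}$, and fix $\xi$, the centers and the radii. Suppose $v^*\le v^{\rm DR}$ for every problem satisfying Assumptions 1 and 2. Then for each $\gamma>0$, the process $\xi$ has a whitening with marginals $\hat\nu_t$ and residuals at most $\rho_t+\gamma$. If all $\delta_t=1$, it is enough to assume the inequality for those problems that are linear programs with right-hand-side uncertainty.*

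## 3 Autoregressive Uncertainty

Following the inflow model of [23], let $\Xi_t=\mathbb R^\delta_{\ge0}$ and
$$
\ln\xi_t=m_t+y_t,\qquad y_t=\phi_ty_{t-1}+w_t,\qquad y_1=0. \tag{4}
$$
The logarithm is componentwise, the $\phi_t$ are matrices, and the $w_t$ are independent centered Gaussian vectors with nonsingular covariances. A nonzero initial value can be absorbed into $m_t$.

### 3.1 Failure of the Greedy Policy

**Proposition 3.** *Let $T=3$, $\delta=1$ and $\phi_3>0$ in (4). Fix any $\rho_2\ge0$ and $0<\rho_3<\mathbb E\xi_3$, and let the centers be the empirical marginals of $n$ independent paths. There is a problem satisfying Assumption 1 whose greedy policy has $v^{\rm Eval}>v^{\rm DR}$ for all large $n$, almost surely.*

*Proof.* Let $q$ be the quantile function of $\nu_3$. Define $\beta\in(0,1)$ by $\int_0^\beta q=\rho_3$, and put $b=q(\beta)/2$. The empirical counterparts $\hat\beta$ and $\hat q$ of $\beta$ and $q(\beta)$ converge almost surely to $\beta$ and $2b$.

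The only decision is $x\in\mathcal X_2=[0,1]$. With $\tau,\gamma>0$ to be chosen, set $f_1=0$ and
$$f_2(x;z)=b\beta(1-x)+b\gamma\bigl(x+2(1-z/\tau-x)_+\bigr),\qquad f_3(x;z)=(bx-z)_+.$$
When $\hat q\ge b$, we have $\mathcal Q_2(x)=\hat\beta bx$. Indeed, moving the lowest $\hat\beta$ of the empirical mass to zero attains this value. Conversely, $f_3(x;z)\le bx(1-z/\hat q)_+$, and this majorant has empirical mean $bx(\hat\beta-\rho_3/\hat q)$ and Lipschitz constant $bx/\hat q$.

Once $|\hat\beta-\beta|<\gamma$ as well, the unique greedy decision is $u=(1-\xi_2/\tau)_+$, and $v^{\rm DR}\le b\beta+2b\gamma$. On the other hand,
$$v^{\rm Eval}\ge b\beta+\Gamma,\qquad \Gamma:=\mathbb E\bigl[(b(1-\beta)u-\xi_3)\mathbf 1\{\xi_2<\tau\}\bigr].$$
Let $\tau\to0$ and $L=\ln(1/\tau)$. Gaussian tail asymptotics show that $\mathbb P(\xi_2<\tau e^{-1/L}\mid\xi_2<\tau)$ has a positive limit. Thus $\mathbb E[u\mid\xi_2<\tau]$ is at least of order $1/L$, whereas $\mathbb E[\xi_3\mid\xi_2<\tau]=O(\tau^{\phi_3})$. Choose $\tau$ so that $\Gamma>0$, and then choose $\gamma<\Gamma/(2b)$. ∎

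### 3.2 Guarantee for the Averaged Policy

Let $C_t$ be the covariance of $y_t$, with diagonal entries $s_{t,j}^2$. The largest canonical correlation between consecutive stages is
$$\theta=\max_{3\le t\le T}\bigl\|C_t^{-1/2}\phi_tC_{t-1}^{1/2}\bigr\|_{\rm op}<1.$$

**Theorem 4.** *Under Assumption 1 and (4), an averaged policy satisfies $v^{\rm Eval}\le v^{\rm DR}$ whenever*
$$\rho_t\ge W(\hat\nu_t,\nu_t)+\frac{\theta}{1-\theta}\sum_{j=1}^\delta s_{t,j}\,\mathbb E\xi_{t,j},\qquad t=2,\dots,T.$$

*Proof.* Let $C$ be the covariance of $(y_2,\dots,y_T)$ and $\bar C$ its block diagonal part. Block $(t,t')$ of $\bar C^{-1/2}C\bar C^{-1/2}$ has norm at most $\theta^{|t-t'|}$. Hence $C\preceq\lambda\bar C$ for $\lambda=(1+\theta)/(1-\theta)$.

We complete the covariance with independent noise, as in the classical comparison of Gaussian vectors [16]. Draw $\zeta\sim\mathcal N(0,\lambda\bar C-C)$ independently of $\xi$, and set
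$$\eta_{t,j}=\xi_{t,j}\exp\bigl(\zeta_{t,j}-\tfrac12(\lambda-1)s_{t,j}^2\bigr).$$
This transform is causal and has zero residuals. It is a whitening because the Gaussian vector $y+\zeta$ has block diagonal covariance.

Now $\xi_{t,j}=(\mathbb E\xi_{t,j})\exp(y_{t,j}-s_{t,j}^2/2)$, while $\eta_t$ has the same distribution $\mu_t$ as the vector with entries $(\mathbb E\xi_{t,j})\exp(\sqrt\lambda\,y_{t,j}-\lambda s_{t,j}^2/2)$. For a standard normal $Z$, we have $\mathbb E|\frac{d}{ds}e^{sZ-s^2/2}|=\mathbb E|Z|\le1$. Therefore
$$W(\mu_t,\nu_t)\le(\sqrt\lambda-1)\sum_js_{t,j}\,\mathbb E\xi_{t,j}.$$
Since $\sqrt\lambda-1\le\theta/(1-\theta)$, Theorem 1 applies. ∎

The first term in the radius involves only one marginal, so it is controlled by the concentration bounds used in [23] and a union bound. The second term vanishes as the dependence weakens. The policy uses the parameters of (4) and one stagewise independent model on the original state spaces.

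## 4 Sub-Gaussian Uncertainty

We now drop all structural assumptions on the dependence and take $\Xi_t=\mathbb R^{\delta_t}$. We call $\xi$ *$\sigma$-sub-Gaussian* if
$$\mathbb E\exp\langle u,\xi-\mathbb E\xi\rangle\le\exp(\sigma^2|u|^2/2)\qquad\text{for all }u\in\mathbb R^N.$$
Many stages of such a process may be exact functions of earlier ones. If $\xi$ is Gaussian, adding independent noise with covariance $\sigma^2I-\operatorname{Cov}\xi$ gives a whitening with covariance $\sigma^2I$ and zero residuals. We show that general processes need more noise, but only logarithmically more.

### 4.1 Sufficiency of Logarithmic Inflation

Write $\|a\|=(\mathbb E|a|^2)^{1/2}$. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^N$-valued processes $a$ for which each $a_t$ is a function of $\xi_{[t]}$. Define
$$\mathcal C=\{\mathbb E[G\mid\xi]:\ G\sim\mathcal N(0,I_N)\text{ is a causal transform of }\xi\}\subseteq\mathcal H,$$
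and let $V(a)=\sup_{z\in\mathcal C}\mathbb E\langle a,z\rangle$. The set $\mathcal C$ is bounded and contains zero. It is convex, since two transforms can be mixed by an independent coin.

The next lemma shows that mutual information can be converted into correlation causally. It is a discrete-time counterpart of the relation between information and filtering in [4], and uses the Knothe–Rosenblatt map.

**Lemma 5.** *Let $a\in\mathcal H$ and $s>0$, and let $Z\sim\mathcal N(0,I_N)$ be independent of $\xi$. The mutual information $I(s)$ between $a$ and $Y=sa+Z$ satisfies $2I(s)\le sV(a)$.*

*Proof.* List the $N$ scalar coordinates in stage order. Fix $j$ and condition on $Y_1,\dots,Y_{j-1}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$\psi(y)=\Phi^{-1}\bigl(\mathbb E\,\Phi(y-sa_j)\bigr),\qquad G_j=\psi(Y_j).$$
Then $G_j$ is conditionally standard normal and is a function of $Y_1,\dots,Y_j$. Thus $G\sim\mathcal N(0,I_N)$ is a causal transform of $\xi$, with $U=Z$.

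Since $\varphi\circ\Phi^{-1}$ is concave, Jensen's inequality gives $\mathbb E\varphi(y-sa_j)\le\varphi(\psi(y))$. Hence $0<\psi'\le1$, and $\chi=\psi^{-1}$ satisfies $\chi'\ge1$. Still conditionally, Gaussian integration by parts yields
$$
s\,\mathbb E[a_jG_j]=\mathbb E[G_j\chi(G_j)]-\mathbb E[Z_j\psi(sa_j+Z_j)]
=\mathbb E\Bigl[\chi'(G_j)-\frac1{\chi'(G_j)}\Bigr]\ge2\,\mathbb E\ln\chi'(G_j).
$$
The integrations are valid because $\psi$ is Lipschitz and $\chi$ is smooth and increasing with $\chi(G_j)$ square-integrable.

By a change of variables, the last expectation is the conditional differential entropy of $Y_j$ minus that of $Z_j$. Averaging and summing over $j$ gives $s\,\mathbb E\langle a,G\rangle\ge2(h(Y)-h(Z))=2I(s)$. ∎

We combine this lemma with chaining along Gaussian channels. Chaining by mutual information goes back to [1], and related arguments prove static comparison results in [13, 22, 24].

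**Theorem 6.** *Let $\xi$ be $\sigma$-sub-Gaussian, let $k\ge1$ be an integer, and let $\varepsilon>e^{-k}\sigma\sqrt N$. Then $\xi$ has a whitening $\eta\sim\mathcal N(\mathbb E\xi,(ek\sigma)^2I_N)$ with $\|\xi-\bar\eta\|\le\varepsilon$.*

*Proof.* Normalize so that $\mathbb E\xi=0$ and $\sigma=1$. Then $\|\xi\|\le\sqrt N$. By convex duality in $\mathcal H$, the distance from $\xi$ to $ek\,\mathcal C$ equals $\sup_{\|a\|\le1}\{\mathbb E\langle a,\xi\rangle-ekV(a)\}$. It therefore suffices to show that
$$
\mathbb E\langle a,\xi\rangle\le ekV(a)+e^{-k}\|\xi\|\qquad\text{whenever }\|a\|\le1. \tag{5}
$$
Put $V=V(a)$. If $V=0$, Lemma 5 shows that $a$ is constant, and (5) holds. Assume $V>0$.

Let $(Z_u)$ be an independent Brownian motion in $\mathbb R^N$, and let $\mathcal Y_s$ be generated by $ua+Z_u$ for $u\le s^2$. These $\sigma$-algebras increase with $s$, and $sa+Z_{s^2}/s$ is a sufficient statistic for $\xi$ in $\mathcal Y_s$. We claim that
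$$
\|a-\mathbb E[a\mid\mathcal Y_s]\|^2\le\frac{2I(s)}{s^2}\le\frac Vs,\qquad
\|\mathbb E[\xi\mid\mathcal Y_s]\|^2\le2I(s)\le Vs. \tag{6}
$$
The I-MMSE identity [8] states that $2I(s)=\int_0^{s^2}\|a-\mathbb E[a\mid\mathcal Y_{\sqrt u}]\|^2du$. Its integrand is nonincreasing, which gives the first estimate.

For the second, let $\nu$ be the distribution of $\xi$. The variational formula for relative entropy gives $\langle u,\mathbb E_p\xi\rangle\le\mathrm{KL}(p\|\nu)+|u|^2/2$ for all $u$ and $p$, so $|\mathbb E_p\xi|^2\le2\,\mathrm{KL}(p\|\nu)$. Average this over the conditional distributions of $\xi$ given $\mathcal Y_s$. The mean relative entropy is $I(s)$, because the observation depends on $\xi$ only through $a$. Together with Lemma 5, this proves (6).

For $1\le i\le k$, set $s_i=Ve^{2i}$ and $a^i=\mathbb E[a\mid\mathcal Y_{s_i}]$, and put $a^0=0$. By (6) and orthogonality, $\|a-a^i\|\le e^{-i}$ and $\|a^i-a^{i-1}\|\le\|a-a^{i-1}\|\le e^{1-i}$. Consequently,
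$$\mathbb E\langle a^i-a^{i-1},\xi\rangle=\mathbb E\bigl\langle a^i-a^{i-1},\mathbb E[\xi\mid\mathcal Y_{s_i}]\bigr\rangle\le e^{1-i}\cdot Ve^i=eV.$$
Summing over $i$ and adding $\mathbb E\langle a-a^k,\xi\rangle\le e^{-k}\|\xi\|$ proves (5). ∎

The required radius thus decays exponentially in the inflation factor. The whitening depends on the distribution of $\xi$, but the policy can be chosen without knowing it.

**Corollary 7.** *Suppose Assumptions 1 and 2 hold. Fix $m\in\mathbb R^N$ and $0<\rho\le\sigma$, and put*
$$K=4\sigma\left\lceil\ln\frac{2\sigma\sqrt N}{\rho}\right\rceil.$$
*If $\rho_t\ge W(\hat\nu_t,\mathcal N(m_t,K^2I))+\rho$ for all $t\ge2$, then a single policy satisfies $v^{\rm Eval}\le v^{\rm DR}$ for every $\sigma$-sub-Gaussian process with mean $m$.*

*Proof.* Assume $v^{\rm DR}<\infty$. Round each coordinate of $\xi$, independently and without bias, to an adjacent point of the lattice $\Lambda=m+2\sigma\mathbb Z^N$. This is a causal transform with zero residuals, and it does not use the distribution of $\xi$. By Hoeffding's lemma, the rounded process is $\sqrt2\sigma$-sub-Gaussian. By Jensen's inequality, it suffices to find one policy for the convex set $\mathcal L$ of all $\sqrt2\sigma$-sub-Gaussian distributions on $\Lambda$ with mean $m$.

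Policies on $\Lambda$ form a compact convex set in the product topology. The expected cost $J(\pi,\nu)$ is convex and lsc in $\pi$, and affine in $\nu$. Apply Theorem 6 with parameter $4\sigma/e\in[\sqrt2\sigma,2\sigma)$, followed by Theorem 1. This shows that the closed set $\{\pi:J(\pi,\nu)\le v^{\rm DR}\}$ is nonempty for each $\nu\in\mathcal L$.

By compactness, it remains to show that finitely many of these sets intersect. Given $\nu^1,\dots,\nu^q\in\mathcal L$, consider
$$\mathcal U=\{u\in\mathbb R^q:\text{ some }\pi\text{ has }J(\pi,\nu^i)\le u_i\text{ for all }i\}.$$
This set is closed, convex, upward closed and contained in $\mathbb R^q_{\ge0}$. If it omits $v^{\rm DR}\mathbf 1$, separation gives a probability vector $w$ with $\inf_{u\in\mathcal U}\langle w,u\rangle>v^{\rm DR}$. After a small perturbation, all $w_i$ are positive. Every policy then costs more than $v^{\rm DR}$ under $\sum_iw_i\nu^i\in\mathcal L$, a contradiction. ∎

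This proves the upper bound in (1).

### 4.2 Necessity of Unbounded Inflation

For a process with values in $\{-1,1\}$, radius 1 around the point mass at zero is always valid, by Theorem 1 with $\eta=0$. For any smaller radius, the noise level must grow with the horizon, whatever the shape of the centers.

**Theorem 8.** *There is a universal constant $C$ with the following property. Let $0\le\rho<1$, $K\ge1$ and $\kappa=2K/(1-\rho)$, and suppose $\ln\ln T\ge C\kappa^4\ln\kappa$. Then there is a centered $\sqrt3$-sub-Gaussian process with $\xi_t\in\{-1,1\}$ such that, for all radii $\rho_t\le\rho$ and all centers with fourth central moments at most $K^4$, some linear program satisfying Assumptions 1 and 2 has $v^*>v^{\rm DR}$.*

The process emits a batch of signs that forces any whitening to leak information about a typical pair of them. Only afterwards does it select a pair and discard the rest. A recursion makes one pair leak more often than independent outputs allow. The pattern of presenting many objects and retaining two is borrowed from the survival game of Kierstead and Konjevod [11].

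Set
$$\Delta=\lceil(14\kappa^2)^6\rceil,\quad D=2^\Delta,\quad n_r=2^{\Delta^r},\quad R=\lfloor16\kappa^4\rfloor+1,\quad M=(2n_R)^{2R}.$$
Note that $n_0=2$ and $n_r=n_{r-1}^\Delta$.

**Algorithm 1 (procedure $\mathsf P_r$).** The arguments are $z_1,\dots,z_{n_r}\in\{-1,1\}^B$, where $B$ is called the *width*. The procedure emits signs and returns two distinct indices. For $r=0$, it emits nothing and returns $(1,2)$. For $r\ge1$, it proceeds as follows.

1. Start with the singleton lists $(1),\dots,(n_r)$.
2. For $k=1,\dots,\Delta$, split the current lists, each of length $2^{k-1}$, into consecutive groups of $n_{r-1}$ lists. For each group:
   - Draw an independent uniform ordering of each list, and concatenate its vectors $z_i$ in that order.
   - Call $\mathsf P_{r-1}$ on the resulting $n_{r-1}$ vectors, which have width $2^{k-1}B$.
   - Match the two lists selected by this call, pairing entries that have the same position in their random orderings.
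   - Replace the group by the concatenation of these two lists, each in its original order.
3. One list $(i_1,\dots,i_D)$ remains. The matchings inside it form a $\Delta$-regular graph $H$ on the positions $1,\dots,D$. Draw a fresh uniform $y\in\{-1,1\}^B$, and emit the signs $y(b)z_{i_p}(b)$ in lexicographic order of $(p,b)$.
4. Draw a uniform edge $\{p,q\}$ of $H$, with $p<q$, and return $(i_p,i_q)$.

Run $\mathsf P_R$ on independent uniform sign vectors of width $M$. Let $\xi$ be the emitted sequence, one sign per stage, padded with independent uniform signs.

We refer to the random orderings and edge selections as *choices*. The tree of calls, their widths and their emission stages are deterministic. The indices returned by a call depend only on the choices made in that call and its descendants.

**Lemma 9.** *The procedure emits at most $2n_RM$ signs, and $\xi$ is centered and $\sqrt3$-sub-Gaussian.*

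*Proof.* Condition on all choices. Each emitted sign is the product of an original input sign and a fresh sign $y(b)$. Within a call, all entries of the arguments are distinct input signs.

We charge each emitted sign to one of its two factors. In step 3, charge the signs at the two selected positions to $y(b)$, and all others to their input factors. By induction, a call and its descendants charge each argument entry at most once, and never charge the two returned arguments. Indeed, each subcall charges only lists that are discarded immediately afterwards.

Every fresh sign occurs in $D$ emitted signs and is charged twice. The number $\ell$ of emitted signs therefore satisfies $\ell\le n_RM+2\ell/D$, and so $\ell\le2n_RM$.

Split the emitted signs into three classes: those charged to input signs, the first charge of each fresh sign, and the second charge of each fresh sign. Within a class, each product has a factor that occurs in no other product of the class. Each class thus consists of independent uniform signs. Hölder's inequality gives $\mathbb Ee^{\langle u,\xi\rangle}\le e^{3|u|^2/2}$, and we average over the choices. ∎

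**Lemma 10.** *Let $A$ be the adjacency matrix of the graph $H$ in any call with $r\ge1$. Let $g\in\mathbb R^D$ be a random vector, possibly dependent on $H$, with $\mathbb Eg_p\ge1/\kappa$ and $\mathbb Eg_p^4\le1$ for all $p$. Then*
$$\frac{\mathbb E[g^{\mathsf T}Ag]}{D\Delta}\ge\frac1{2\kappa^2}.$$

*Proof.* The indices returned by the subcalls determine which lists survive, and they are independent of the orderings drawn in the present call. Hence $H$ is a union of independent uniform perfect matchings, one between the two halves of each dyadic interval of $\{1,\dots,D\}$ of length at least 2.

Let $J_k$ be the orthogonal projection that averages over dyadic intervals of length $2^k$. Then
$$\bar A:=\mathbb EA=\sum_{k=1}^\Delta(2J_k-J_{k-1})=\sum_{k=1}^\Delta J_k+J_\Delta-I\succeq\Delta J_\Delta-I.$$
It follows that $\mathbb E[g^{\mathsf T}\bar Ag]\ge D\Delta\kappa^{-2}-D$.

Put $\tilde A=A-\bar A$ and fix $u,u'\in\{-1,1\}^D$. A matching with $h$ edges contributes two terms to $u^{\mathsf T}\tilde Au'$. Each is twice a centered sum of at most $h$ signs sampled without replacement. By Hoeffding's comparison with sampling with replacement [9, Theorem 4], each term is $2\sqrt h$-sub-Gaussian, so their sum is $4\sqrt h$-sub-Gaussian.

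The matchings are independent and have $D\Delta/2$ edges in total. Thus $u^{\mathsf T}\tilde Au'$ is $\sqrt{8D\Delta}$-sub-Gaussian, and
$$\mathbb E\max_{u,u'}u^{\mathsf T}\tilde Au'\le\sqrt{16D\Delta\ln4^D}\le5D\sqrt\Delta.$$

Let $g'$ be $g$ with its entries clipped to $[-L,L]$, where $L=\Delta^{1/6}$. By bilinearity, $\mathbb E|g'^{\mathsf T}\tilde Ag'|\le5L^2D\sqrt\Delta$. Since $\|\tilde A\|_{\rm op}\le2\Delta$ and $|g_p-g_p'|\le g_p^2/(4L)$, we also have
$$\mathbb E|g^{\mathsf T}\tilde Ag-g'^{\mathsf T}\tilde Ag'|\le4\Delta\,\mathbb E\bigl[|g-g'|\,|g|\bigr]\le D\Delta/L.$$
Altogether, $\mathbb E[g^{\mathsf T}Ag]/(D\Delta)\ge\kappa^{-2}-7\Delta^{-1/6}\ge1/(2\kappa^2)$. ∎

*Proof of Theorem 8.* By Lemma 9, at most $(2n_R)^{2R+1}$ signs are emitted. The double logarithm of this number is $O(R\ln\Delta)=O(\kappa^4\ln\kappa)$, so the construction fits within the horizon when $C$ is large.

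Suppose the conclusion fails for some centers and radii. By Theorem 2, $\xi$ has a whitening $\eta$ with these centers as marginals and with residuals at most $(1+\rho)/2$. The variables $G_t=(\eta_t-\mathbb E\eta_t)/K$ are independent and centered, and
$$\mathbb EG_t^4\le1,\qquad \mathbb E[G_t\xi_t]=\frac{\mathbb E[\bar\eta_t\xi_t]}K\ge\frac{1-\mathbb E|\xi_t-\bar\eta_t|}{K}\ge\frac1\kappa.$$
Take the seed $U$ of the whitening independent of all randomness in Algorithm 1.

*Step 1: a statistic that accumulates.* Consider a call $c$ of $\mathsf P_r$ with width $B$. For $b\le B$, let $\chi_c(b)$ be the product of the $b$-th entries of the two returned arguments. If $r=0$, set $P_c(b)=0$.

If $r\ge1$, let $t(p,b)$ be the stage at which $c$ emits $y(b)z_{i_p}(b)$. The selected edge $\{p,q\}$ was created after some subcall $c'$, at some position $j$ of the random orderings. Thus
$$\chi_c(b)=\xi_{t(p,b)}\xi_{t(q,b)}=\chi_{c'}((j-1)B+b).$$
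Define
$$P_c(b)=G_{t(p,b)}G_{t(q,b)}+P_{c'}((j-1)B+b).$$
For every call, put $S_c=\frac1B\sum_{b=1}^BP_c(b)\chi_c(b)$. We prove by induction on $r$ that
$$
\mathbb ES_c\ge\frac r{2\kappa^2}. \tag{7}
$$

The case $r=0$ is trivial. For $r\ge1$, condition on $U$ and on everything drawn before step 4 of $c$. By causality, this fixes every $G_t$ up to the last emission of $c$, while the selected edge is still uniform. Averaging over that edge gives
$$\mathbb ES_c=\frac1B\sum_{b=1}^B\frac{\mathbb E[g(b)^{\mathsf T}Ag(b)]}{D\Delta}+\sum_{c'}\mathbb E[w_{c'}S_{c'}].$$
Here $g_p(b)=G_{t(p,b)}\xi_{t(p,b)}$, the second sum runs over the direct subcalls of $c$, and $w_{c'}$ is the fraction of the edges of $H$ that come from the matching associated with $c'$.

The first term is at least $1/(2\kappa^2)$ by Lemma 10. The weight $w_{c'}$ depends only on whether the list formed after $c'$ survives the later rounds. This is determined by choices made after $c'$ ends, so $w_{c'}$ is independent of $S_{c'}$, again by causality. Since $\sum_{c'}w_{c'}=1$, the induction hypothesis bounds the second term below by $(r-1)/(2\kappa^2)$. This proves (7).

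*Step 2: the limit imposed by independence.* Let $c$ be the outermost call, which has width $M$. Cut the emitted sequence into consecutive windows of length $M$. All widths are multiples of $M$, so
$$P_c(b)=\sum_{i=1}^RG_{\alpha_i+b}\,G_{\beta_i+b},\qquad b=1,\dots,M,$$
where $\alpha_i,\beta_i$ are the offsets of $2R$ distinct windows. The offsets are random but do not depend on $b$. By Lemma 9, there are at most $(2n_R)^{2R}=M$ possible patterns of offsets.

For a fixed pattern, the displayed sums are independent across $b$ and have second moments at most $R$. The average of their absolute values has mean at most $\sqrt R$ and variance at most $R/M$. Taking the maximum over the patterns yields
$$\mathbb ES_c\le\sqrt R+\sqrt{M\cdot R/M}=2\sqrt R.$$
Together with (7), this gives $R\le16\kappa^4$, contradicting the choice of $R$. ∎

Rescaling the process by $1/\sqrt3$ proves the lower bound in (1).

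*Remark.* By [21], the same process satisfies $\xi=c\,\mathbb E[G\mid\xi]$ for a standard Gaussian vector $G$ and a constant $c$ independent of $T$. Constant inflation would therefore suffice if all uncertainty were revealed at once. The growth in Theorem 8 is caused entirely by nonanticipativity.

## 5 Concluding Remarks

For jointly convex costs, a stagewise independent Wasserstein model can certify strongly dependent uncertainty, although the certified policy need not be the greedy one. Log-autoregressive inflows require only a horizon-free increase of the radius. General sub-Gaussian processes require an inflation of the noise that is unbounded in the horizon and at most logarithmic.

We have not determined the exact order of growth between the two bounds in (1). The policy in Corollary 7 comes from an existence argument, and we do not know how to compute it efficiently. It would also be useful to compare the explicit policy of Theorem 4 numerically with the greedy policies tested in [5, 23].

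## Appendix A. Necessity of Causal Whitening

*Proof of Theorem 2.* First suppose that each $\hat\nu_t$ has finite support $S_t$. Write $S=S_2\times\dots\times S_T$ and $\hat\nu=\hat\nu_2\otimes\dots\otimes\hat\nu_T$. Let $\mathcal A$ consist of all pairs $(p,u)$ such that some $S$-valued causal transform of $\xi$ has distribution $p$ and residuals at most $u_t$. Mixing transforms by an independent coin shows that $\mathcal A$ is convex.

We claim that $(\hat\nu,(\rho_t)_t)$ lies in the closure of $\mathcal A$. Otherwise, separation gives a function $\varphi:S\to\mathbb R$ and numbers $\lambda_t$ with
$$
\inf_{(p,u)\in\mathcal A}\Bigl\{\int\varphi\,dp+\sum_t\lambda_tu_t\Bigr\}>\int\varphi\,d\hat\nu+\sum_t\lambda_t\rho_t. \tag{8}
$$
Here $\lambda_t\ge0$ because $\mathcal A$ is upward closed in $u$. Adding a constant, we may assume $\varphi\ge0$.

We turn (8) into a multistage problem. Let $\mathcal X_1=\{1\}$ and $f_1=0$. For $t\ge2$, let $\mathcal X_t$ be the probability simplex on $S_2\times\dots\times S_t$. If summing $x_t$ over its last coordinate gives $x_{t-1}$, set
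$$f_t(x_{t-1},x_t;z)=\lambda_t\Bigl|z-\sum_sx_t(s)s_t\Bigr|,$$
and set $f_t=+\infty$ otherwise. Add $\sum_s\varphi(s)x_T(s)$ to $f_T$. This problem satisfies Assumptions 1 and 2. If all $\delta_t=1$, it is a linear program with right-hand-side uncertainty.

A policy of finite cost defines a causal transform by sampling successively from the kernels $x_t(s_{[t]})/x_{t-1}(s_{[t-1]})$. The cost of the policy equals $\mathbb E\varphi(\eta)+\sum_t\lambda_t\mathbb E|\xi_t-\bar\eta_t|$. Hence $v^*$ is at least the left side of (8).

On the other hand, $Q_t^{\hat\nu}(x;\cdot)$ is $\lambda_t$-Lipschitz, so backward induction gives $v^{\rm DR}\le v(\hat\nu)+\sum_t\lambda_t\rho_t$. Under $\hat\nu$, choosing $x_t$ as the point mass at the observed history costs $\int\varphi\,d\hat\nu$. Thus $v^{\rm DR}$ is at most the right side of (8). This contradicts $v^*\le v^{\rm DR}$ and proves the claim.

We can therefore take a causal transform $\eta'$ whose distribution is arbitrarily close to $\hat\nu$ and whose residuals exceed $\rho_t$ by arbitrarily little. Since $\hat\nu$ has full support on $S$, the conditional distribution of $\eta'_t$ given $\eta'_{[t-1]}$ is uniformly close to $\hat\nu_t$.

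Generate $\eta_t$ from $\eta'_t$ by a maximal coupling of these two distributions, using fresh randomness. Then $\eta_t$ has distribution $\hat\nu_t$ conditionally on $(\eta'_{[t-1]},\eta_{[t-1]})$, so $\eta$ is a whitening. Its residuals exceed those of $\eta'$ by at most $\operatorname{diam}(S_t)\,\mathbb P(\eta_t\ne\eta_t')$, which is arbitrarily small.

For general centers, choose finitely supported $\nu_t'$ with $W(\nu_t',\hat\nu_t)<\gamma/3$. The balls of radii $\rho_t+\gamma/3$ around $\nu_t'$ contain the original ones, so they also satisfy the hypothesis. The finite case gives a whitening with marginals $\nu_t'$ and residuals at most $\rho_t+2\gamma/3$. Transporting each stage independently to $\hat\nu_t$ adds at most $\gamma/3$ to each residual. ∎
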